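# MIXED-INTEGER MINIMIZATION MODELS FOR POWER LAWS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask which nonlinear functions can be matched, with bounded relative error on the whole positive orthant, by the optimal value function of a single mixed-integer linear program with real coefficients. A monomial $x^a$ can be so matched if and only if $a$ is a coordinate unit vector or a nonpositive rational vector. The error can then be made arbitrarily small. The least number of integer variables other than 0-1 variables is determined exactly; for $x^{-q/p}$, with $q/p>0$ in lowest terms, it is $p+q$. The criterion for bounded relative error extends to all subtraction-free functions. It also decides when such functions have rational models on compact boxes with a number of variables and constraints independent of the box.

AMS Subject Classification: 90C11, 11H06

Key Words: nonlinear optimization, mixed-integer programming, value functions, geometric programming, geometry of numbers

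## 1. Introduction

This report determines which power laws can be built into a mixed-integer linear program (MIP) when no bounds on their arguments are known. Meyer, Thakkar and Hallman [9] study the functions that arise as optimal values of MIP's with a varying right-hand side. They point out that irrational coefficients enlarge this class, use $\sqrt2$ to model a piecewise-linear cost that has no rational model, and leave the regularity of the enlarged class unsettled (the last row of their Table 2). We show that irrational coefficients also produce poles and power-law tails, but only of particular orders.

As an illustration, consider the lot-size problem

$$\text{(1.1)}\qquad \min_{x,w}\ f(x)+cw\quad\text{s.t.}\quad B_1x+B_2w=b,\quad x>0,\quad w\ge0,$$

where $x$ is the time between orders, $f(x)=1/x$ is the ordering cost per unit time, and $c\ge0$. No piecewise-linear function with finitely many segments stays within a constant factor of $f$ on $(0,\infty)$. Consider, however, the MIP

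$$\text{(1.2)}\qquad\begin{aligned}\min\ \ &z+cw\\ \text{s.t.}\ \ &B_1x+B_2w=b,\quad w\ge0\\ &0\le u_1-\sqrt2\,u_2\le x\\ &0\le u_1+\sqrt2\,u_2\le z\\ &u_1\ge1,\quad u_1,u_2\text{ integer.}\end{aligned}$$

At a feasible point, $xz\ge u_1^2-2u_2^2\ge1$. Conversely, if $\lambda=3+2\sqrt2$, we may take $u_1\pm\sqrt2\,u_2=\lambda^{\pm j}$ for any integer $j$. Thus for every $x>0$ the least feasible $z$ lies between $1/x$ and $\lambda/x$. By the results below, $O(\log(1/\varepsilon))$ additional 0-1 variables reduce the factor $\lambda$ to $1+\varepsilon$.

If $f(x)=x^{-1.4}$, such a re-formulation is still possible, and it requires exactly twelve integer variables other than 0-1 variables. Suppose, on the other hand, that the exponent is changed slightly, so that $f(x)=x^{-\sqrt2}$. Then no MIP comes within any constant factor of $f$, whatever real coefficients it uses. The same is true of $f(x)=x^2$.

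Section 2 defines the models and reviews earlier work. Section 3 constructs models for negative rational powers, and section 4 proves the matching necessary conditions. Section 5 treats subtraction-free functions and posynomials, and section 6 summarizes the results.

## 2. Approximate Minimization Models

As in [8] and [9], a *mixed-integer minimization model* (MIMM) is a problem

$$\text{(2.1)}\qquad m(x)=\min\{z\mid A_0z+A_1u+A_2v\le b-A_3x,\ u\text{ integer}\}$$

with real data and parameter $x\in\mathbb R^n$, whose minimum is attained whenever it is finite. It is *rational* if the matrices $A_i$ are rational. An integer variable is *general* if it is not restricted to $\{0,1\}$. (Bounded integer variables may be replaced by their binary digits.) The *size* of (2.1) is the number of variables plus the number of constraints; the magnitudes of the coefficients are not counted.

Let $S$ be a subset of the *positive orthant* $(0,\infty)^n$, and let $f>0$ on $S$. We call (2.1) a *$\Gamma$-model of $f$ on $S$* if

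$$f(x)\le m(x)\le\Gamma f(x)\qquad(x\in S).$$

When $f$ is a term of an objective whose other terms are nonnegative, the substitution of [9, Theorem 2.1] then changes the optimal value by a factor of at most $\Gamma$. A *box* will mean a product of compact subintervals of $(0,\infty)$.

For $a\in\mathbb R^n$, write $x^a=\prod x_i^{a_i}$, let $e_i$ denote the coordinate unit vectors, and define

$$\kappa(a)=\begin{cases}0&\text{if }a\in\{0,e_1,\dots,e_n\},\\ p+q_1+\dots+q_n&\text{if }a=-q/p\ne0,\\ +\infty&\text{otherwise.}\end{cases}$$

In the second case, $p\ge1$ and $q_i\ge0$ are integers with $\gcd(p,q_1,\dots,q_n)=1$.

The sets representable with rational data were characterized by Jeroslow and Lowe [4]. No rational MIMM is a $\Gamma$-model of $1/x$ on $(0,\infty)$: minimizing $z$ subject to $x\ge1$ would give an unattained infimum, contrary to [7]. The same argument excludes the polyhedral union models of [9]. The polyhedral approximations of Ben-Tal and Nemirovski [1] apply to the constraint $xz\ge1$, but their error is measured relative to $x+z$, and so they do not give $\Gamma$-models either.

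For models with convex constraints, Lubin, Vielma and Zadik [6] give a parity obstruction. Xu, Wei and Yu [12] show that a representable lower semi-continuous function that is bounded above on a compact domain is a finite minimum of convex functions. Their conic model of $\lceil1/x\rceil$ shows that the upper bound is needed. Since these results allow convex constraints, they cannot distinguish among the convex functions $1/x$, $x^{-\sqrt2}$ and $x^2$.

We shall use the following closure properties.

**Lemma 2.1:** If continuous functions $f_1,\dots,f_J$ have $\Gamma$-models on $S$, then so do their positive multiples, their maximum and their minimum. If $S$ is a box and the given models and multipliers are rational, the new models may be taken rational. Their sizes are bounded in terms of $J$ and the given sizes.

Proof: For multiples, rescale $z$. Otherwise impose all $J$ models, with separate variables and with objective variables $z_j$. For the maximum, require $z\ge z_j$ for all $j$. For the minimum, take 0-1 variables $\delta_j$ with sum 1 and use the switching device of [8] and [9]:

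$$z\ge z_j-\mu_j,\qquad 0\le\sqrt2\,\mu_j-\mu_j'\le1-\delta_j,\qquad \mu_j,\mu_j'\ge0\text{ integer.}$$

This forces $\mu_j=0$ if $\delta_j=1$, and allows arbitrarily large $\mu_j$ if $\delta_j=0$. On a box, use instead $0\le\mu_j\le M(1-\delta_j)$, where $M$ is a rational upper bound for all the $\Gamma f_j$. ∎

## 3. MIMM's for Negative Rational Powers

In this section $a=-q/p\ne0$ is as above, and $k=\kappa(a)$. Fix a totally real number field $K$ of degree $k$; such fields exist in every degree. Let $\sigma_1,\dots,\sigma_k$ be its real embeddings and $\mathcal O$ its ring of integers.

After choosing a $\mathbb Z$-basis of $\mathcal O$, we regard $\beta\in\mathcal O$ as a vector of $k$ integer variables. Each $\sigma_l(\beta)$ is a linear form in these variables. The norm $N(\beta)=\prod_l\sigma_l(\beta)$ is a polynomial in them with integer coefficients, and it is nonzero for $\beta\ne0$.

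The use of the norm to keep a product of linear forms away from zero is classical (see [3]), and it yields part (i) of Theorem 3.2. Arbitrary accuracy will be obtained by adding a congruence condition.

**Lemma 3.1:** There is a constant $\gamma=\gamma(K)>0$ with the following property. If $t_1,\dots,t_k,T>0$ and $\prod t_l=T^k$, then some $\beta\in\mathcal O$ satisfies

$$t_l\le\sigma_l(\beta)\le(1+\gamma/T)\,t_l\qquad(l=1,\dots,k).$$

Proof: By Dirichlet's unit theorem, as $\eta$ ranges over the squares of units, the vectors $(\log\sigma_l(\eta))_l$ form a lattice of full rank in the hyperplane of vectors with sum zero. That hyperplane contains $(\log(t_l/T))_l$. Hence some such $\eta$ satisfies $0<\sigma_l(\eta)\le\gamma_1t_l/T$ for all $l$, where $\gamma_1$ depends only on $K$.

The image of $\mathcal O$ in $\mathbb R^k$ is a lattice of full rank, so it meets every cube of some fixed side $\gamma_2$. Choose $\beta'\in\mathcal O$ with $0\le\sigma_l(\beta')-t_l/\sigma_l(\eta)\le\gamma_2$ for all $l$. Then take $\beta=\eta\beta'$ and $\gamma=\gamma_1\gamma_2$. ∎

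**Theorem 3.2:** On the positive orthant, $x^a$ has

(i) a $\Gamma$-model, for some $\Gamma$, with $k$ integer variables in all;

(ii) for each $\varepsilon\in(0,\frac12)$, a $(1+\varepsilon)$-model with $k$ general integer variables, $O(\log(1/\varepsilon))$ 0-1 variables, and size $O(\log^2(1/\varepsilon))$.

The implied constants depend only on $a$.

Proof: Let $s_1,\dots,s_k$ be the list of variables in which $x_i$ occurs $q_i$ times and $z$ occurs $p$ times. Fix $T\ge1$, put $\theta=1+\gamma/T$, and minimize $z$ subject to

$$\text{(3.1)}\qquad 0\le\sigma_l(\beta)\le Ts_l\quad(l=1,\dots,k),\qquad\beta\in\mathcal O,$$

and to one further condition specified below. We use two facts.

(A) If (3.1) holds and $N(\beta)\ge T^k$, then $z^px^q\ge1$, that is, $z\ge x^a$.

(B) For each $x>0$, (3.1) has a solution with $z=\theta^{k/p}x^a$ and $T^k\le N(\beta)\le\theta^kT^k$. Indeed, for this $z$ the numbers $t_l=Ts_l/\theta$ have product $T^k$, so Lemma 3.1 applies.

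For (i), take $T=1$ and add the constraint $\sum_l\sigma_l(\beta)\ge1$. This excludes $\beta=0$, so $N(\beta)\ge1$ and (A) applies. The solution in (B) remains feasible, since its trace is a positive integer.

For (ii), let $T\ge1$ be the least power of 2 with $\theta^k\le1+\varepsilon$, and put $M=2T^k$. Write $\beta=r+Mu$, where $u\in\mathbb Z^k$ and $r\in\{0,\dots,M-1\}^k$ is given by its binary digits. Add the condition

$$\text{(3.2)}\qquad\text{the least nonnegative residue of }N(r)\text{ modulo }M\text{ is at least }T^k.$$

Since $N(\beta)\ge0$ and $N(\beta)\equiv N(r)\pmod M$, condition (3.2) implies $N(\beta)\ge T^k$, so (A) applies. The solution in (B) satisfies (3.2), because $\theta^k<2$. Hence $x^a\le m(x)\le(1+\varepsilon)x^a$.

It remains to express (3.2) linearly. It says that the leading binary digit of $N(r)$ modulo $M$ is 1. As $N$ is a fixed polynomial, this digit is computed from the digits of $r$ by a Boolean circuit with $O(\log^2M)$ gates. An AND or NOT gate with 0-1 inputs is described exactly by one continuous variable and at most four inequalities. Finally, $\log M=O(\log(1/\varepsilon))$.

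In both models the minimum is attained, since for fixed $x$ and bounded $z$ only finitely many $\beta$ satisfy (3.1). ∎

The integer variables may be taken nonnegative, as in the standard form of [9]. To arrange this, choose a basis of $\mathcal O$ whose dual under the trace form is totally positive. This is possible because every lattice has a basis in any given open cone.

On a box the irrational coefficients can be removed.

**Corollary 3.3:** For every $\varepsilon\in(0,\frac12)$ and every box $S$, the function $x^a$ has a rational $(1+\varepsilon)$-model on $S$ with $k$ general integer variables and size $O(\log^2(1/\varepsilon))$. The implied constant does not depend on $S$.

Proof: Start with model (ii) for $\varepsilon/2$, and let $\delta>0$. Its optimal solutions for $x\in S/(1+\delta)$ involve only finitely many $\beta$. Add $2k$ bounds on $u$ that admit all of them. Only finitely many $\beta=r+Mu$ respect these bounds. We may therefore replace each $\sigma_l$ by a rational form $\tilde\sigma_l$, close to $(1+\delta/2)\sigma_l$, such that

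$$1\le\tilde\sigma_l(\beta)/\sigma_l(\beta)\le1+\delta$$

for all of these $\beta$ other than 0.

Every solution of the new model solves the old one. Every admitted solution of the old model at $(x,z)$ solves the new one at $(1+\delta)(x,z)$. On $S$ the new value thus lies between $x^a$ and $(1+\delta)^{k/p}(1+\varepsilon/2)x^a$. Take $\delta$ small. ∎

## 4. Necessary Conditions

We now show that no other nonlinear monomial has a model, and that no general integer variable can be saved. The statement is uniform in the coefficients.

**Theorem 4.1:** Let $a\in\mathbb R^n$, let $k$ be an integer with $0\le k<\kappa(a)$, and let $\Gamma$ and $L$ be given. There is an $R$ such that, for all $c,b_1,\dots,b_n>0$, no MIMM of size at most $L$ with at most $k$ general integer variables is a $\Gamma$-model of $cx^a$ on $\prod_i[b_i,Rb_i]$.

Just below the graph of $x^a$, a model has no integer solutions, so its relaxation is flat in some integer direction. We shall show that a determinant associated with the flat directions stays of constant order along the graph. This determinant is a monomial in $(x,z)$ with nonnegative integer exponents, and that forces the form of $a$. Following lattice vectors along a family of rescaled norms is the method of the parametric geometry of numbers [11]. The reduction of dimension along flat directions is standard in integer programming and is also used in [12].

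We need Minkowski's theorems on convex bodies and linear forms [3], and Khinchin's *flatness theorem* (see [5]): for each $k\ge1$ there is an $\omega_k$ such that, on any nonempty compact convex subset of $\mathbb R^k$ without integer points, some function $\varphi\cdot u$ with $\varphi\in\mathbb Z^k\setminus\{0\}$ varies by at most $\omega_k$.

Put $d=n+1$ and $\xi=(x,z)$. We use logarithmic coordinates $y\in\mathbb R^d$, so that $\xi=e^y$ coordinatewise, and the maximum norm $|y|$. Let $h=(-a,1)$. The graph of $x^a$ becomes the hyperplane $\Pi=\{y\mid h\cdot y=0\}$. A *window* is a closed ball in $\mathbb R^d$ centered on $\Pi$. For a polyhedron $P\subseteq\mathbb R^d\times\mathbb R^k$, let

$$Y(P)=\{y\mid(e^y,u)\in P\text{ for some }u\in\mathbb Z^k\}.$$

A *$k$-fit* is a sequence of such polyhedra $P_\nu$, together with windows $B_\nu$ of radii $\rho_\nu\to\infty$, such that for some constant $C$:

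(F1) $P_\nu$ is defined by at most $C$ inequalities;

(F2) every point of $B_\nu\cap\Pi$ is within distance $C$ of a point of $Y(P_\nu)$;

(F3) $h\cdot y\ge-C$ for all $y\in B_\nu\cap Y(P_\nu)$.

To *shrink* is to pass to a subsequence and replace the windows by windows contained in them whose radii still tend to infinity. Shrinking preserves (F1)–(F3). The *half window* has the same center and half the radius. All constants below are independent of $\nu$, and we often omit this index.

The first lemma is a form of Brown's pigeonhole principle [2].

**Lemma 4.2:** Suppose that (F2) holds with $Y(P_\nu)$ replaced by a union $Y_\nu^1\cup\dots\cup Y_\nu^J$, where $J$ is fixed. Then, after shrinking and increasing $C$, it holds with a single $Y_\nu^j$.

Proof: By induction we may assume $J=2$. Suppose that, along a subsequence, all points of $\Pi$ in the half windows are within a bounded distance of $Y_\nu^1$. Then take $j=1$.

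Otherwise there are such points $y_\nu$ whose distances from $Y^1_\nu$ tend to infinity. Take windows about $y_\nu$ whose radii tend to infinity slowly enough that they lie in $B_\nu$ and are at distance more than $C$ from $Y_\nu^1$. On these windows (F2) holds with $Y_\nu^2$. ∎

**Lemma 4.3:** Suppose $a\notin\{0,e_1,\dots,e_n\}$, and let a bounded number of affine functions of $\xi$ be given for each $\nu$. After shrinking, each of them has constant sign (possibly zero) on $\{e^y\mid y\in B_\nu\}$.

Proof: Put $y_0=0$ and write such a function as $\sum_{i=0}^dc_ie^{y_i}$. For each pair $i\ne j$ with $c_ic_j\ne0$, consider

$$\ell(y)=y_i-y_j+\log|c_i/c_j|.$$

By the hypothesis on $a$, no difference $y_i-y_j$ vanishes identically on $\Pi$. Hence the points with $|\ell|\le3\sqrt\rho$ make up a fraction $O(\rho^{-1/2})$ of the part of $\Pi$ in the half window.

There are boundedly many functions $\ell$. For large $\rho$, therefore, some point of $\Pi$ in the half window has $|\ell|>3\sqrt\rho$ for all of them. On the window of radius $\sqrt\rho$ about this point, each $\ell$ keeps its sign and satisfies $|\ell|>\sqrt\rho$. Thus, in each nonzero given function, one fixed term exceeds every other in absolute value by a factor $e^{\sqrt\rho}>d$. That term determines the sign. ∎

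**Lemma 4.4:** If a $k$-fit exists, then $\kappa(a)\le k$.

Proof: We may assume that $a\notin\{0,e_1,\dots,e_n\}$ and that $k$ is the least integer for which a fit exists.

*Step 1: The fibers.* By compactness, (F2) with $C+1$ in place of $C$ requires only finitely many integer vectors for each $\nu$. Adding $2k$ bounds, we may therefore assume that the fibers $U(\xi)=\{u\mid(\xi,u)\in P\}$ are bounded.

The system defining $U(\xi)$ has boundedly many basic solutions, each affine in $\xi$. Apply Lemma 4.3 to the slacks of all constraints at all basic solutions. The same basic solutions $g_1,\dots,g_s$ are then feasible throughout the window, and $s\ge1$ by (F2). Thus

$$U(e^y)=\operatorname{conv}\{g_1(e^y),\dots,g_s(e^y)\}\ne\emptyset\qquad(y\in B).$$

If $k=0$, this says that $B\subseteq Y(P)$, contrary to (F3). Hence $k\ge1$.

Write $g_j(\xi)=g_{j0}+\sum_{i=1}^d\xi_ig_{ji}$. Let $G(y)$ be the list consisting of the *constant vectors* $g_{j0}-g_{10}$ and the vectors $e^{y_i}g_{ji}$, for $1\le j\le s$ and $1\le i\le d$. Define

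$$w_y(\varphi)=\max\{|\varphi\cdot v|\mid v\in G(y)\}.$$

Directly from the definitions,

$$\text{(4.1)}\qquad w_{y'}(\varphi)\le e^{|y-y'|}\,w_y(\varphi),$$

$$\text{(4.2)}\qquad|\varphi\cdot(u-g_{10})|\le(d+1)\,w_y(\varphi)\qquad(y\in B,\ u\in U(e^y)).$$

*Step 2: There is a flat direction at every point.* Put $c=C+1+\sum|h_i|$. Let $y\in B\cap\Pi$ be at distance at least $c$ from the boundary of $B$, and let $y'=y-ce_d$. The box $Q=\{\xi\mid e^{y'}\le\xi\le2e^{y'}\}$ has its logarithmic image in $B$, and $h\cdot\log\xi<-C$ on $Q$.

The set $\bigcup_{\xi\in Q}U(\xi)$ is the projection of a nonempty polytope, and by (F3) it contains no integer point. Let $\varphi$ be given by the flatness theorem. Comparing $g_j$ at $e^{y'}$ and at the point obtained by doubling the $i$-th coordinate gives

$$e^{y'_i}|\varphi\cdot g_{ji}|\le\omega_k.$$

Comparing $g_j(e^{y'})$ with $g_1(e^{y'})$ then gives $|\varphi\cdot(g_{j0}-g_{10})|\le(2d+1)\omega_k$.

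Reduce the radii by $c$. By (4.1), we may now fix for every $y\in B\cap\Pi$ a vector $\varphi_y$ with

$$\text{(4.3)}\qquad\varphi_y\in\mathbb Z^k\setminus\{0\},\qquad w_y(\varphi_y)\le C_1.$$

*Step 3: No direction stays flat.* We claim that no shrinking produces nonzero integer vectors $\varphi_\nu$ for which $w_y(\varphi_\nu)$ is uniformly bounded on $B_\nu\cap\Pi$.

Suppose otherwise. We may take $\varphi$ primitive. After the radii are reduced by $C$, the points of $Y(P)$ supplied by (F2) lie in the unreduced window. By (4.1) and (4.2), the corresponding integer vectors $u$ have $\varphi\cdot u$ within a bounded distance of $\varphi\cdot g_{10}$. They therefore lie on boundedly many hyperplanes $\varphi\cdot u=t$, with $t\in\mathbb Z$.

The integer points of each such hyperplane are parametrized affinely by $\mathbb Z^{k-1}$. Substituting these parametrizations in $P$ gives boundedly many polyhedra in $\mathbb R^d\times\mathbb R^{k-1}$, each satisfying (F1) and (F3). Lemma 4.2 selects a $(k-1)$-fit, contrary to the choice of $k$. This proves the claim.

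Consequently, after passing to half windows and discarding finitely many $\nu$, there is a $c_1>0$ such that

$$\text{(4.4)}\qquad w_y(\varphi)\ge c_1\qquad(y\in B\cap\Pi,\ \varphi\in\mathbb Z^k\setminus\{0\}).$$

Indeed, if $w_{y_\nu}(\varphi_\nu)\to0$ along a subsequence, with $y_\nu$ in the half windows, then (4.1) gives $w_y(\varphi_\nu)\le1$ on windows about $y_\nu$ whose radii tend to infinity.

*Step 4: The span of the flat directions.* Let $r$ be the least integer such that, after some shrinking, the vectors $\varphi_y$ with $y\in B_\nu\cap\Pi$ span a space $\Phi_\nu$ of dimension $r$. Perform this shrinking. Then $1\le r\le k$, and $\Phi\cap\mathbb Z^k$ is a lattice of rank $r$.

There is a constant $D$ such that, for large $\nu$ and every $y\in\Pi$ in the half window, the vectors $\varphi_{y'}$ with $y'\in\Pi$ and $|y'-y|\le D$ already span $\Phi$. Otherwise there would be windows of unbounded radii on which the span has smaller dimension. Pass to half windows. By (4.1) and (4.3), for each $y\in B\cap\Pi$ there are $r$ independent vectors in $\Phi\cap\mathbb Z^k$ with $w_y\le e^DC_1$.

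*Step 5: A determinant of constant order.* Fix a basis $\psi_1,\dots,\psi_r$ of $\Phi\cap\mathbb Z^k$. For $y\in B\cap\Pi$, put

$$\Delta(y)=\max\{|\det(\psi_i\cdot v_j)|\mid v_1,\dots,v_r\in G(y)\}.$$

Replacing the basis by the $r$ vectors of Step 4 multiplies each determinant by a nonzero integer. Hence

$$\text{(4.5)}\qquad\Delta(y)\le r!\,(e^DC_1)^r.$$

By (4.4) and the convex body theorem, the set $\{\varphi\in\Phi\mid w_y(\varphi)<c_1\}$ has finite volume. Thus $w_y$ is a norm on $\Phi$, and $\Delta(y)>0$.

Let $v_1,\dots,v_r$ attain $\Delta(y)$. By Cramer's rule, each $v\in G(y)$, regarded as a linear form on $\Phi$, is a combination of the $v_j$ with coefficients in $[-1,1]$. Hence

$$\text{(4.6)}\qquad w_y(\varphi)\le r\max_j|\varphi\cdot v_j|\qquad(\varphi\in\Phi).$$

The linear forms theorem gives a nonzero $\varphi\in\Phi\cap\mathbb Z^k$ with $\max_j|\varphi\cdot v_j|\le\Delta(y)^{1/r}$. With (4.4) and (4.6), this yields

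$$\text{(4.7)}\qquad\Delta(y)\ge(c_1/r)^r.$$

*Step 6: The exponents.* For a fixed choice of $r$ members of the list $G$, the determinant in Step 5 is a constant multiple of $e^{\alpha\cdot y}$. Here $\alpha_i$ is the number of chosen members of the form $e^{y_i}g_{ji}$. Thus $\alpha$ is a nonnegative integer vector with $\sum\alpha_i\le k$.

Let $y\in\Pi$ lie in the half window, and consider a choice attaining $\Delta(y)$. The absolute value of its determinant is bounded below at $y$, by (4.7). By (4.5), it is bounded above at all points of $\Pi$ within distance $\rho/2$ of $y$. There are only finitely many possible $\alpha$, so for large $\nu$ the function $\alpha\cdot y$ must vanish on $\Pi$. Therefore $\alpha=\alpha_d\,(-a,1)$.

If $\alpha\ne0$ for some such $\nu$ and $y$, then $a=-(\alpha_1,\dots,\alpha_n)/\alpha_d$. Hence $\kappa(a)\le\sum\alpha_i\le k$, as required.

Otherwise, for all large $\nu$ and all such $y$, the vectors in (4.6) are constant vectors. They then belong also to $G(y^0)$, where $y^0$ is the center of the window. So

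$$w_y(\varphi_{y^0})\le r\,w_{y^0}(\varphi_{y^0})\le rC_1$$

for every $y\in\Pi$ in the half window. This contradicts Step 3. ∎

Proof of Theorem 4.1: Suppose that there are counterexamples with $R\to\infty$. By rescaling $z$ we may take $c=1$. Passing to a subsequence, we may assume that all have the same number $k'\le k$ of general integer variables.

Let $B_\nu$ be the window whose projection on the first $n$ coordinates is the logarithmic image of the $\nu$-th box. Fix the 0-1 variables in all possible ways, and eliminate the auxiliary continuous variables. This gives at most $2^L$ polyhedra in $\mathbb R^d\times\mathbb R^{k'}$, each with a number of inequalities bounded in terms of $L$.

Each of them satisfies (F3), because $m(x)\ge x^a$. The union of their sets $Y$ satisfies (F2), because the value $m(x)\in[x^a,\Gamma x^a]$ is attained. Lemma 4.2 gives a $k'$-fit, and Lemma 4.4 gives $\kappa(a)\le k$, a contradiction. ∎

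The functions $1$ and $x_i$ have exact linear programming models. Theorems 3.2 and 4.1 therefore give the following.

**Corollary 4.5:** Let $\Gamma>1$. The monomial $x^a$ has a $\Gamma$-model on the positive orthant if and only if $\kappa(a)<\infty$. The least number of general integer variables in such a model is $\kappa(a)$.

## 5. Subtraction-Free Functions

Call a function on the positive orthant *subtraction-free* if it is built from the coordinates and positive constants by sums, products, real powers, maxima and minima. Examples are the *posynomials* $\sum_jc_jx^{a^j}$, with $c_j>0$, of geometric programming.

For each subtraction-free $f$ there is a unique continuous, positively homogeneous, piecewise-linear function $F$ with finitely many pieces such that

$$\text{(5.1)}\qquad\log f(e^y)-F(y)\ \text{ is bounded on }\mathbb R^n.$$

This follows by induction on the expression for $f$. Constants become 0, $x_i$ becomes $y_i$, sums become maxima, products become sums, and powers become multiples. Maxima and minima are kept.

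We call the gradients of $F$ on its full-dimensional pieces the *exponents* of $f$. For a posynomial they are the vertices of $\operatorname{conv}\{a^j\}$.

**Theorem 5.1:** For a subtraction-free $f$, the following are equivalent.

(a) For some $\Gamma$, $f$ has a $\Gamma$-model on the positive orthant.

(b) For some $\Gamma$ and $L$, $f$ has a rational $\Gamma$-model of size at most $L$ on every box.

(c) Every exponent of $f$ is a coordinate unit vector or a nonpositive rational vector.

If $f$ is a posynomial satisfying (c), then (a) and (b) hold for every $\Gamma>1$.

Proof: Assume (a) or (b), with models of size at most $L$, and let $a$ be an exponent of $f$. Then $F(y)=a\cdot y$ on a nonempty open cone, which contains arbitrarily large balls. By (5.1), $f$ is within a fixed factor of $x^a$ on the corresponding boxes. Theorem 4.1 gives $\kappa(a)\le L$, which proves (c).

Assume (c). By Ovchinnikov's theorem [10], a continuous piecewise-linear function on $\mathbb R^n$ with finitely many pieces is a maximum of minima of its own affine pieces. Thus $F(y)=\max_i\min_{a\in E_i}a\cdot y$ for certain sets $E_i$ of exponents. By (5.1), $f$ is within a constant factor of $\max_i\min_{a\in E_i}x^a$. Theorem 3.2, Corollary 3.3 and Lemma 2.1 now give (a) and (b).

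Finally, let $f$ be a posynomial satisfying (c), with vertices $a^1,\dots,a^V$, and put $s_v=x^{a^v}$. Every $a^j$ is a convex combination of the vertices. Hence $f(x)=H(s)$, where $H$ is a positive combination of weighted geometric means of the $s_v$, including each $s_v$ itself. The function $H$ is nondecreasing and homogeneous of degree one. It is also continuous and positive on the closed unit simplex.

Let $\varepsilon>0$. By compactness there are finitely many strictly positive vectors $t^j$ such that every $s$ in the simplex satisfies $s\le t^j$ and $H(t^j)\le(1+\varepsilon)H(s)$ for some $j$. Monotonicity and homogeneity give

$$H(s)\le\min_j\max_v\frac{H(t^j)}{t^j_v}\,s_v\le(1+\varepsilon)H(s)\qquad(s\ge0).$$

Round the coefficients in the middle expression up to rationals, by factors of at most $1+\varepsilon$, and use $(1+\varepsilon)$-models for the $s_v$. Lemma 2.1 gives (a) and (b) with $\Gamma=(1+\varepsilon)^3$. ∎

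For example, $x^{-1}+x^{-\sqrt2}+x^{-2}$ has models of arbitrary accuracy on $(0,\infty)$, although its middle term alone has none. The same holds for $x+\sqrt x+1/x$. The function $x^2+1/x$ has no $\Gamma$-model on $(0,\infty)$.

## 6. Summary

Table 1 specializes Corollary 4.5 to some familiar functions. Each entry holds for every fixed factor $\Gamma>1$, with arbitrary real coefficients and any number of 0-1 variables allowed.

| Function | Least number of general integer variables |
|---|---|
| $1,\ x$ | 0 |
| $1/x$ | 2 |
| $1/x^2,\ 1/\sqrt x,\ 1/(x_1x_2)$ | 3 |
| $x^{-q/p}$, with $p,q\ge1$ coprime | $p+q$ |
| $x^2,\ \sqrt x,\ x^{-\sqrt2},\ x_1x_2,\ x_1/x_2$ | no model exists |

Table 1: Models on the Positive Orthant

Theorem 4.1 also gives a regularity property of the unrestricted MIMM's of [9]. Suppose that the value function of a one-parameter MIMM with $k$ general integer variables lies between two positive multiples of $|x-x_0|^a$, either near $x_0$ on one side or for all large $x$. Then $a=0$, $a=1$, or $a=-q/p$ for positive integers with $p+q\le k$. All of these exponents occur.

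For rational models the same criterion decides whether the size can be kept bounded as the box grows. The coefficients in Corollary 3.3 do depend on the box, and no claim is made about the numerical behavior of these models.

Two questions are left open. One is whether the total number of integer variables must grow as $\Gamma\to1$. The other is whether a function with a logarithmic factor, such as $x^{-1}\log(1/x)$ near 0, has a $\Gamma$-model.
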